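# Kernel Ridge Regression with a Near-Optimal Number of Kernel Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to one logarithmic factor, how many entries of an $n\times n$ kernel matrix must be read to match kernel ridge regression within a factor $1+\varepsilon$. For effective dimension at most $d$, the Nyström method reads $\tilde O(nd/\varepsilon)$ entries. Whether this is optimal for the statistical risk, or for the objective value, has been open. We show that a predictor with near-equal risk costs $\tilde\Theta(nd/\sqrt\varepsilon)$ entries, and one with near-optimal objective value costs $\tilde\Theta(nd+\sqrt{nd^3/\varepsilon})$. The Nyström bound is tight if the fitted values must be returned explicitly. All three bounds are capped at $n^2$. Our algorithm corrects a coarse Nyström approximation with randomly sampled entries of its residual. Our lower bounds hold for all adaptive randomized algorithms.

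## 1 INTRODUCTION

This paper concerns the kernel ridge regression (KRR) problem

$$\min_{\alpha\in\mathbb R^n}\Big\{F(\alpha)\triangleq\|K\alpha-y\|^2+\lambda\,\alpha^\top K\alpha\Big\}.\tag{1}$$

Here $K$ is the positive semidefinite kernel matrix of $n$ data points, $y$ holds the responses, and $\lambda>0$. A coefficient vector $\alpha$ specifies a predictor whose values on the data are $K\alpha$. An exact solution is $\alpha^\star=(K+\lambda I)^{-1}y$.

An algorithm receives $y$ and $\lambda$ and pays for each distinct entry of $K$ that it reads. It also knows an upper bound $d\ge1$ on the *effective dimension* $d_\lambda\triangleq\operatorname{tr}K(K+\lambda I)^{-1}$. We study three guarantees, defined formally in Section 3:

- **(G1)** Return coefficients whose statistical risk is at most $1+\varepsilon$ times that of KRR.
- **(G2)** Return the $n$ fitted values explicitly, with the same bound on the risk.
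- **(G3)** Return coefficients with $F(\alpha)\le(1+\varepsilon)F(\alpha^\star)$.

### Focus: Is the Nyström Method Optimal?

El Alaoui and Mahoney (2015) bounded the number of columns of $K$ needed to preserve the risk in terms of the effective dimension. They asked whether this dimension is also a lower bound. Musco and Musco (2017) then achieved (G1) and (G2) with $\tilde O(nd/\varepsilon)$ entries in total.

Fernández, Woodruff and Yasuda (2019) proved an $\Omega(nd/\varepsilon)$ lower bound for a different requirement, $\|\alpha-\alpha^\star\|\le\varepsilon\|\alpha^\star\|$. They noted that it does not directly measure predictive performance, and posed two problems: find tight lower bounds for the risk, and characterize the complexity for the objective value. We resolve both.

**Contributions.**

▷ For (G1), we reduce the cost from $\tilde O(nd/\varepsilon)$ to $\tilde O(nd/\sqrt\varepsilon)$ and prove a matching lower bound.

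▷ For (G2), we prove that $\Omega(nd/\varepsilon)$ entries are necessary. This answers the question of El Alaoui and Mahoney under the risk criterion that they used. It also shows that no Nyström method can attain our rate for (G1).

▷ For (G3), we show that the complexity is $\tilde\Theta(nd+\sqrt{nd^3/\varepsilon})$. In particular, accuracy $\varepsilon=d/n$ costs essentially no more than constant accuracy.

| Guarantee | Nyström upper bound | Upper bound, this paper | Lower bound, this paper |
|---|---|---|---|
| (G1) risk, coefficients | $nd/\varepsilon$ | $nd/\sqrt\varepsilon$ | $nd/\sqrt\varepsilon$ |
| (G2) risk, fitted values | $nd/\varepsilon$ | unchanged | $nd/\varepsilon$ |
| (G3) objective value | $nd/\varepsilon$ | $nd+\sqrt{nd^3/\varepsilon}$ | $nd+\sqrt{nd^3/\varepsilon}$ |

*Table 1: Expected number of entries read. Each bound is capped at $n^2$. Upper bounds omit a factor $O(\log n)$, and lower bounds omit an absolute constant.*

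## 2 RELATED WORK

**Nyström Methods.** Williams and Seeger (2001) introduced column sampling for kernel machines. Bach (2013) analyzed its fixed-design risk, and El Alaoui and Mahoney (2015) sharpened that analysis with ridge leverage scores. We use the recursive sampler of Musco and Musco (2017) as a subroutine. Rudi et al. (2015) show that few columns preserve the optimal *rate* under random design. Our guarantees concern the factor $1+\varepsilon$ on every instance.

**Preconditioning and Entry Sampling.** The ingredients of our algorithm have precedents. Avron et al. (2017) and Frangella et al. (2023) precondition KRR with low-rank approximations, but multiply by the full kernel matrix. Achlioptas et al. (2001) sparsify kernel matrices entrywise. Chen et al. (2021) combine low-rank and sparse estimates of attention matrices, and Dai et al. (2014) use fresh random kernel approximations at each iteration. Dereziński and Warmuth (2017) exploit unbiasedness in subsampled regression.

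**Lower Bounds.** Cesa-Bianchi et al. (2015) study additive objective error under a budget of kernel evaluations. In our parameters, their bound for the squared loss has order $d^2/\varepsilon^{2/3}$. Our bound for (G3) agrees with it at $n\approx d/\varepsilon^{1/3}$ and grows with $n$ beyond that point. Like them and Fernández et al. (2019), we hide a partition of the data, which relates the problem to clustering with same-cluster queries (Mazumdar and Saha, 2017). Musco and Woodruff (2017) and Bakshi et al. (2020) study the entry complexity of low-rank approximation.

## 3 PRELIMINARIES

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_P^2=v^\top Pv$. Replacing $K$ by $K/\lambda$ and $\alpha$ by $\lambda\alpha$, we take $\lambda=1$ throughout. Put

$$H\triangleq K(K+I)^{-1},\qquad Q\triangleq K^2+K,\qquad F^\star\triangleq F(\alpha^\star).$$

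Then $K\alpha^\star=Hy$, $\operatorname{tr}H\le d$, and

$$F(\alpha)-F^\star=\|\alpha-\alpha^\star\|_Q^2\ \ge\ \|K\alpha-Hy\|^2,\qquad F^\star=y^\top(K+I)^{-1}y\ \ge\ \|\alpha^\star\|^2.\tag{2}$$

**Statistical Model.** We use the fixed-design model $y=f+\sigma\xi$. The signal $f\in\mathbb R^n$ is arbitrary, $\mathbb E\xi=0$, and $\mathbb E\xi\xi^\top=I$. The risk of KRR is

$$R^\star\triangleq\mathbb E\|Hy-f\|^2=\|(I-H)f\|^2+\sigma^2\|H\|_F^2.$$

**Guarantees.** Each guarantee must hold for every $K$ with $d_1\le d$. An algorithm returning $z\in\mathbb R^n$ satisfies (G2) if there is an event $\mathcal E$, determined by $K$ and the algorithm's coins, such that $\Pr(\mathcal E)\ge3/4$ and

$$\mathbb E\big[\|z-f\|^2\mid\mathcal E\big]\le(1+\varepsilon)R^\star$$

for all $f$, $\sigma$ and noise laws. The expectation is over both the noise and the coins. This definition covers bounds in plain expectation and the high-probability bounds of Nyström methods.

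An algorithm returning $\alpha$ satisfies (G1) if the same holds for $z=K\alpha$. It satisfies (G3) if, for every $y$, we have $F(\alpha)\le(1+\varepsilon)F^\star$ with probability at least $3/4$.

### 3.1 The Nyström Approximation

For a set $\mathcal L$ of landmark points, define

$$\tilde K=K_{:,\mathcal L}K_{\mathcal L,\mathcal L}^{+}K_{\mathcal L,:},\qquad S=K-\tilde K,\qquad A=(\tilde K+I)^{-1},\qquad\tilde H=\tilde KA=I-A.$$

Both $\tilde K$ and $S$ are positive semidefinite. Once the landmark columns are known, each entry of $S$ costs one query.

**Fact 3.1** (Musco and Musco, 2017, main theorem). *For $\delta>0$, recursive ridge leverage score sampling has the following property with probability at least $1-1/(20n)$. It selects $s=O((d_\delta+1)\log n)$ landmarks, reads $O(ns)$ entries, takes $O(ns^2)$ time, and ensures $S\preceq\delta I$.*

We take this event as $\mathcal E$. At most $n^2$ entries can be read, so its complement adds only $O(n)$ to the expected cost.

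For $\delta\le1$ we have $d_\delta\le d/\delta$. Taking $\delta=\varepsilon/3$ gives the Nyström column of Table 1, as Appendix A recalls.

## 4 ALGORITHM & GUARANTEES

### 4.1 Nyström with a Sampled Residual

The exact solution satisfies

$$\alpha^\star=A(y-S\alpha^\star).\tag{3}$$

The Nyström method drops the residual $S$. We instead iterate (3), replacing $S$ at each step by a fresh sparse unbiased estimate. We assume $K\ne0$, since otherwise every $\alpha$ is optimal.

> **Algorithm 1.** Input: $y$, a level $\delta\in(0,1/4]$, and an iteration count $J\ge1$.
>
> 1. Compute $\tilde K$ by Fact 3.1 and read the diagonal of $K$.
> 2. Set $\tau_i=\tilde H_{ii}+S_{ii}$ and $\bar\tau=\frac1n\sum_i\tau_i$.
> 3. Define $x_{ij}=\delta^{-1}\big(S_{ii}+(1+\tau_i/\bar\tau)S_{jj}\big)$ and $p_{ij}=1-e^{-x_{ij}}$.
> 4. Set $a_0=0$. For $k=0,\dots,J-1$:
>    - Independently for each ordered pair $(i,j)$, set $(\hat S_k)_{ij}=S_{ij}/p_{ij}$ with probability $p_{ij}$, and $0$ otherwise.
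>    - Set $a_{k+1}=A(y-\hat S_ka_k)$.
> 5. Return $a_J$.

If $x_{ij}=0$ then $S_{ij}=0$, so $\hat S_k$ is always unbiased. In Lemmas 4.1–4.4 and Theorem 4.1, we fix landmarks for which $S\preceq\delta I$.

### 4.2 Error Decomposition

Let $W_{ij}$ be the variance of $(\hat S_k)_{ij}$, and put

$$\zeta_k=(\hat S_k-S)a_k,\qquad B_\ell=A(-SA)^\ell.$$

**Lemma 4.1.** *We have $a_J-\alpha^\star=b-v$, where $b=B_{J-1}S\alpha^\star$ and $v=\sum_{k<J}B_{J-1-k}\zeta_k$. Moreover, $\mathbb E[v\mid y]=0$, and for every fixed $P\succeq0$,*

$$\mathbb E\|v\|_P^2=\sum_{k<J}\sum_{i,j}\|B_{J-1-k}e_i\|_P^2\;W_{ij}\;\mathbb E\,a_{k,j}^2.\tag{4}$$

The proof is in Appendix B.

**Discussion.** Dropping $S$ perturbs the predictor by an amount of order $\delta$. This perturbation can align with the error of KRR and raise the risk by a factor $1+\Theta(\delta)$. Our perturbation $v$ is centered, so it enters the risk only through its second moment. The remaining term $b$ decays geometrically in $J$.

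### 4.3 Variance Bounds

The next three lemmas control the three factors in (4). They are proved in Appendix C.

**Lemma 4.2.** *Each iteration reads at most $6nd_\delta$ entries in expectation. Also $\bar\tau\le3d/n$, and for every row $i$ and column $j$,*

$$\sum_{j'}W_{ij'}\le\delta^2,\qquad\sum_{i'}W_{i'j}\le\delta^2,\qquad\sum_{i'}\tau_{i'}W_{i'j}\le\delta^2\bar\tau.$$

**Lemma 4.3.** *Let $h_i=\|\tilde He_i\|+\|Se_i\|$. Then $h_i^2\le2$ and $\sum_ih_i^2\le10\|H\|_F^2$. There are numbers $c_\ell\ge0$ with $\sum_{\ell\ge0}c_\ell=8/3$ such that*

$$\|KB_\ell e_i\|^2\le c_\ell h_i^2,\qquad\|B_\ell e_i\|_Q^2\le4c_\ell\tau_i.$$

*Furthermore, $\|b\|_Q\le5\cdot4^{-J}\|S\alpha^\star\|$.*

**Lemma 4.4.** *For fixed $y$, we have $\mathbb E\|a_k\|^2\le\frac{25}{4}\|\alpha^\star\|^2$ for all $k$. For $y=\sigma\xi$, we have $\mathbb E\,a_{k,j}^2\le4\sigma^2$ for all $k$ and $j$.*

### 4.4 Query Complexity

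**Theorem 4.1.** *For every fixed $y$, Algorithm 1 satisfies*

$$\mathbb EF(a_J)-F^\star\le\Big(200\,\delta^2\frac dn+2\cdot16^{-J}\Big)F^\star.\tag{5}$$

*In the statistical model, for every $f$, $\sigma$ and noise law,*

$$\mathbb E\|Ka_J-f\|^2\le\Big((1+10\cdot4^{-J})^2+107\,\delta^2\Big)R^\star.\tag{6}$$

In the following corollaries, $\varepsilon\in(0,1]$ and $J=\lceil\log_4(50/\varepsilon)\rceil$.

**Corollary 4.1.** *With $\delta=\sqrt\varepsilon/15$, Algorithm 1 satisfies (G1). It reads $O\big((nd/\sqrt\varepsilon)\log n\big)$ entries in expectation.*

**Corollary 4.2.** *With $\delta=\min\{1/4,\ \sqrt{\varepsilon n/d}/50\}$, Algorithm 1 satisfies (G3). It reads $O\big((nd+\sqrt{nd^3/\varepsilon})\log n\big)$ entries in expectation.*

Appendix D contains the proofs.

**Discussion.** The queried positions do not depend on $y$, so one set of entries serves many response vectors.

The saving also carries over to running time. The array $(x_{ij})$ is a sum of three nonnegative product arrays. Hence the sampled positions can be generated by a Poisson number of draws from a mixture of product distributions. Each sampled entry of $\tilde K$ costs $O(s)$ operations, and $A$ is applied through the Woodbury identity. Apart from kernel evaluations, the expected time on $\mathcal E$ is $\tilde O(nd^2/\varepsilon)$ for (G1) and $\tilde O(nd^2+d^3/\varepsilon)$ for (G3).

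Like exact KRR, Algorithm 1 returns a dense coefficient vector, so one prediction takes $n$ kernel evaluations. Corollary 5.1 shows that the saving in training is impossible for very sparse predictors.

## 5 LOWER BOUNDS

### 5.1 A Hard Distribution

An estimator can have small risk without resembling KRR. To rule this out, we draw $f$ from the Gaussian prior under which KRR is the posterior mean.

Let $D=\lfloor d/4\rfloor\ge1$, and let $q$ be an integer with $1\le q\le n/(3D)$. Set

$$M=Dq,\qquad m=\lfloor n/(3M)\rfloor,\qquad N=mM\ge n/6,\qquad t=(mq)^{-1/2}.$$

Note that $Nt^2=D$. There are $M$ *classes*, divided into $D$ *groups* of $q$ classes each. Write $g(c)$ for the group of class $c$.

The feature space has an orthonormal basis consisting of a vector $e_c$ for each class and a vector $u_g$ for each group. The data points are:

- for each class $c$, $m$ *plain anchors* with feature $te_c$;
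- for each class $c$, $m$ *group anchors* with feature $t(e_c+u_{g(c)})$;
- $N$ *free points* with features $ts_ie_{c_i}$, whose labels $(c_i,s_i)$ are independent and uniform on $[M]\times\{\pm1\}$;
- $n-3N$ points with feature zero.

Let $\Psi$ have these features as rows, and set $K=\Psi\Psi^\top$. Then $d_1\le\operatorname{tr}K=4D\le d$. Finally, let $f=\Psi\theta$ and $y=f+\xi$, where $\theta$ and $\xi$ are standard Gaussian vectors, independent of each other and of the labels.

**Lemma 5.1.** *There are absolute constants $\kappa>0$ and $n_0$ such that the following holds for $n\ge n_0$. Suppose an algorithm reads at most $\kappa NM$ entries in expectation on this distribution.*

*(a) If it returns a vector $z$, then $\|z-Hy\|^2\ge\kappa D/q$ with probability at least $1/2$.*

*(b) If it returns coefficients $\alpha$, then $\|K\alpha-Hy\|^2\ge\kappa D/q^2$ with probability at least $1/2$.*

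Appendix E gives the proof.

**Discussion.** Learning the sign of a free point takes about $M$ queries. An explicit output needs these signs to estimate the class coordinates of the solution. A coefficient vector does not, because multiplication by $K$ supplies them. However, its group coordinates are fixed by the anchor coefficients alone, while their optimal values still depend weakly on the hidden signs. This accounts for the different powers of $q$.

### 5.2 Matching Bounds

**Theorem 5.1.** *There are absolute constants $n_0$ and $\varepsilon_0>0$ such that the following holds for $n\ge n_0$, $4\le d\le n$ and $0<\varepsilon\le\varepsilon_0$. For every randomized adaptive algorithm, the worst-case expected number of entries read is*

$$\begin{aligned}
&\Omega\big(\min\{n^2,\ nd/\sqrt\varepsilon\}\big)&&\text{if it satisfies (G1)},\\
&\Omega\big(\min\{n^2,\ nd/\varepsilon\}\big)&&\text{if it satisfies (G2)},\\
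&\Omega\big(\min\{n^2,\ nd+\sqrt{nd^3/\varepsilon}\}\big)&&\text{if it satisfies (G3)}.
\end{aligned}$$

The proof is in Appendix F. The risk bounds hold even when the noise is Gaussian with known variance and $f$ lies in the range of $K$.

**Corollary 5.1.** *In the same parameter range, suppose an algorithm satisfies (G1), reads at most $T$ entries in expectation, and returns at most $s$ nonzero coefficients. Then $T+ns=\Omega(\min\{n^2,nd/\varepsilon\})$.*

Indeed, $ns$ further queries give $K\alpha$ explicitly, which yields (G2). A Nyström method already reads every column in the support of its predictor. It therefore needs $\Omega(\min\{n^2,nd/\varepsilon\})$ entries, however it selects its landmarks.

## 6 CONCLUSION

We characterized the kernel query complexity of ridge regression, for relative risk and relative objective error, up to a factor $O(\log n)$. The Nyström method is optimal for producing fitted values. For producing a predictor, sampling its residual improves the dependence on accuracy from $1/\varepsilon$ to $1/\sqrt\varepsilon$, and this exponent cannot be improved.

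Our risk guarantee is for fixed design and averages over the sampled entries. We leave open whether the logarithmic factor is necessary.

---

## A Background on the Nyström Residual

Assume $S\preceq\delta I$ with $\delta\le1$, and let $\mu_i$ be the ordered eigenvalues of $K$. Since $0\preceq S\preceq K$, the $i$-th eigenvalue of $S$ is at most

$$\min\{\delta,\mu_i\}\le\frac{2\delta\mu_i}{\mu_i+\delta}\le\frac{2\mu_i}{\mu_i+1}.$$

Since $\tilde K\preceq K$, each eigenvalue of $\tilde H$ is at most the corresponding eigenvalue of $H$. Therefore

$$\operatorname{tr}S\le2\delta d_\delta\le2d,\quad\|S\|_F\le2\|H\|_F,\quad\operatorname{tr}\tilde H\le d,\quad\|\tilde H\|_F\le\|H\|_F.\tag{7}$$

The relations $S^2\preceq\delta S$ and $\tilde H^2\preceq\tilde H$ give

$$\|Se_i\|^2\le\delta S_{ii},\qquad\|\tilde He_i\|^2\le\tilde H_{ii}.\tag{8}$$

We also use $\|A\|\le1$ and the identities

$$(K+I)A=I+SA,\qquad A=(I+AS)(K+I)^{-1}.\tag{9}$$

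These facts imply the known Nyström guarantees. The minimizer of (1) over coefficients supported on $\mathcal L$ has fitted values $\tilde Hy$ and objective value $y^\top Ay$. By (7) and (9), its risk $\|Af\|^2+\sigma^2\|\tilde H\|_F^2$ is at most $(1+\delta)^2R^\star$. Its objective value is at most $(1+\delta)F^\star$, because $K+I\preceq(1+\delta)(\tilde K+I)$.

## B Proof of Lemma 4.1

Subtracting (3) from the update gives

$$a_{k+1}-\alpha^\star=-AS(a_k-\alpha^\star)-A\zeta_k.$$

Unroll this recursion from $a_0=0$. Since $(-AS)^\ell A=B_\ell$ and $-(-AS)^J=B_{J-1}S$, we obtain $a_J-\alpha^\star=b-v$.

Condition on $y$ and $\hat S_0,\dots,\hat S_{k-1}$. The coordinates of $\zeta_k$ are then independent and centered, and coordinate $i$ has variance $\sum_jW_{ij}a_{k,j}^2$. Thus $\mathbb E[v\mid y]=0$, and the variables $\zeta_{k,i}$ are uncorrelated over all pairs $(k,i)$. Expanding $\|v\|_P^2$ gives (4). ∎

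## C Proofs of the Variance Bounds

### C.1 Proof of Lemma 4.2

By (7), we have $n\bar\tau=\operatorname{tr}\tilde H+\operatorname{tr}S\le3d$ and

$$\sum_{i,j}p_{ij}\le\sum_{i,j}x_{ij}=\frac{3n\operatorname{tr}S}{\delta}\le6nd_\delta.$$

If $S_{ij}=0$, then $W_{ij}=0$. Otherwise $S_{ii},S_{jj}>0$ and $W_{ij}=S_{ij}^2/(e^{x_{ij}}-1)\le S_{ij}^2/x_{ij}$. Keeping one term of $x_{ij}$ at a time gives

$$W_{ij}\le\frac{\delta S_{ij}^2}{S_{ii}},\qquad W_{ij}\le\frac{\delta S_{ij}^2}{S_{jj}},\qquad\tau_iW_{ij}\le\frac{\bar\tau\,\delta S_{ij}^2}{S_{jj}}.$$

Sum the first bound over $j$ and the other two over $i$, then apply (8). ∎

### C.2 Proof of Lemma 4.3

We have $h_i\le1+\delta\le5/4$ and $h_i^2\le2\|\tilde He_i\|^2+2\|Se_i\|^2$. By (7) and (8), it follows that $\sum_ih_i^2\le10\|H\|_F^2$ and $h_i^2\le2\tau_i$.

Since $Q=(K+I)H(K+I)$, equation (9) gives, for every vector $w$,

$$\|KAw\|\le\|Aw\|_Q=\|H^{1/2}(I+SA)w\|\le\tfrac54\|w\|.\tag{10}$$

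Take $c_0=1$ and $c_\ell=\frac{25}{16}16^{1-\ell}$ for $\ell\ge1$. These numbers sum to $8/3$.

For $\ell\ge1$, the identity $SA=S-S\tilde H$ gives $\|SAe_i\|\le h_i$. Then (10) yields

$$\|KB_\ell e_i\|\le\|B_\ell e_i\|_Q\le\tfrac54\,\delta^{\ell-1}h_i,$$

which implies both column bounds.

For $\ell=0$, the identity $KA=(I-S)\tilde H+S$ gives $\|KAe_i\|\le h_i$. Using $A\tilde KA\preceq\tilde H$ and $Ae_i=e_i-\tilde He_i$, we also get

$$e_i^\top AKAe_i\le\tilde H_{ii}+2S_{ii}+2\delta\|\tilde He_i\|^2\le2\tau_i.$$

Hence $\|Ae_i\|_Q^2\le h_i^2+2\tau_i\le4\tau_i$.

Finally, (10) gives $\|b\|_Q\le\frac54\delta^{J-1}\|S\alpha^\star\|\le5\cdot4^{-J}\|S\alpha^\star\|$. ∎

### C.3 Proof of Lemma 4.4

Fix $y$ and write $r_k=(\mathbb E\|a_k\|^2)^{1/2}$. The column bound in Lemma 4.2 gives $\mathbb E\|\zeta_k\|^2\le\delta^2r_k^2$. Applying Minkowski's inequality to

$$a_{k+1}=Ay-ASa_k-A\zeta_k$$

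yields $r_{k+1}\le\|Ay\|+2\delta r_k$. Thus $r_k\le2\|Ay\|$, and $\|Ay\|\le\frac54\|\alpha^\star\|$ by (9).

Now let $y=\sigma\xi$. We show by induction that $\mathbb E\langle w,a_k\rangle^2\le4\sigma^2\|w\|^2$ for every fixed $w$. This holds for $k=0$. For a unit vector $w$,

$$\langle w,a_{k+1}\rangle=\sigma\langle Aw,\xi\rangle-\langle SAw,a_k\rangle-\langle Aw,\zeta_k\rangle.$$

The first two terms have $L^2$ norms at most $\sigma$ and $2\sigma\delta$. For the third, the row bound in Lemma 4.2 gives

$$\mathbb E\langle Aw,\zeta_k\rangle^2=\sum_i(Aw)_i^2\sum_jW_{ij}\,\mathbb E\,a_{k,j}^2\le4\sigma^2\delta^2.$$

The three norms sum to at most $\sigma(1+4\delta)\le2\sigma$. ∎

## D Proof of Theorem 4.1

**Objective value.** For fixed $y$, insert Lemmas 4.2–4.4 into (4) with $P=Q$:

$$\mathbb E\|v\|_Q^2\le\sum_{k<J}4c_{J-1-k}\,\delta^2\bar\tau\,\mathbb E\|a_k\|^2\le\frac{32}{3}\cdot\frac{3d}{n}\cdot\frac{25}{4}\,\delta^2\|\alpha^\star\|^2=200\,\delta^2\frac dn\|\alpha^\star\|^2.$$

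Lemma 4.3 and $\|S\|\le1/4$ give $\|b\|_Q^2\le2\cdot16^{-J}\|\alpha^\star\|^2$. Since $v$ is centered, (2) shows that

$$\mathbb EF(a_J)-F^\star=\|b\|_Q^2+\mathbb E\|v\|_Q^2.$$

Together with $\|\alpha^\star\|^2\le F^\star$, this proves (5).

**Risk.** Given the sampled matrices, $a_k$ is linear in $y$. Write $a_k=a_k^f+a_k^\xi$ for the parts due to $f$ and $\sigma\xi$. The noise is centered and independent of the sampling, so

$$\mathbb E\,a_{k,j}^2=\mathbb E(a^f_{k,j})^2+\mathbb E(a^\xi_{k,j})^2.$$

Lemma 4.4 gives $\mathbb E\|a_k^f\|^2\le\frac{25}4\|(I-H)f\|^2$ and $\mathbb E(a_{k,j}^\xi)^2\le4\sigma^2$. For the signal part, use $h_i^2\le2$ and the column bound on $W$. For the noise part, use the row bound. This gives

$$\sum_{i,j}h_i^2W_{ij}\,\mathbb E\,a_{k,j}^2\le\frac{25}{2}\delta^2\|(I-H)f\|^2+40\,\delta^2\sigma^2\|H\|_F^2\le40\,\delta^2R^\star.$$

By (4) with $P=K^2$ and Lemma 4.3,

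$$\mathbb E\|Kv\|^2\le\tfrac83\cdot40\,\delta^2R^\star\le107\,\delta^2R^\star.$$

Next, $\alpha^\star=(I-H)y$ and (7) give

$$\mathbb E\|S\alpha^\star\|^2\le\delta^2\|(I-H)f\|^2+\sigma^2\|S\|_F^2\le4R^\star.$$

Therefore $\mathbb E\|Kb\|^2\le100\cdot16^{-J}R^\star$.

Finally, write $Ka_J-f=(Hy-f+Kb)-Kv$. The bracket is a function of $y$, and $\mathbb E[v\mid y]=0$, so the cross term vanishes. Minkowski's inequality applied to the bracket proves (6). ∎

### D.1 Proof of Corollaries 4.1 and 4.2

Our choice of $J$ ensures $4^{-J}\le\varepsilon/50$.

For Corollary 4.1, the factor in (6) is at most

$$(1+\varepsilon/5)^2+107\varepsilon/225\le1+\varepsilon.$$

For Corollary 4.2, the factor in (5) is at most $\varepsilon/10$. Markov's inequality and Fact 3.1 bound the failure probability by $1/10+1/20$.

The expected number of queries is $O(n(d_\delta+1)(\log n+J))$, and $d_\delta\le d/\delta$. If $\varepsilon\ge n^{-3}$, then $J=O(\log n)$ and both claimed bounds follow. For smaller $\varepsilon$, both bounds exceed $n^2$ and hold trivially. ∎

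## E Proof of Lemma 5.1

We first find a constant fraction of the free points whose signs remain independent and uniform after the algorithm stops. We then show that these signs move the KRR solution.

**Step 1: Points whose responses reveal nothing.** Call a class $c$ *quiet* if $|\theta_c|\le3$, and let $M'$ be the number of quiet classes. Each class fails to be quiet with probability below $0.005$. By Markov's inequality, $M'\ge M/2$ with probability at least $0.99$.

Let $\varphi$ be the standard normal density and set $\beta=\varphi(5)$. Given $\theta$ and its label, the response of a free point in a quiet class is normal with unit variance and mean in $[-3,3]$. Its density is therefore at least $\beta$ on $[1,2]$.

We may thus generate this response as follows. With probability $\beta$, declare the point *blind* and draw $y_i$ uniformly from $[1,2]$. Otherwise, draw $y_i$ from the normalized remainder of the density. This leaves the joint law of $\theta$, the labels and $y$ unchanged.

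Let $\mathcal B$ be the set of blind points. Given $\theta$, its size is binomial with parameters $N$ and $\beta M'/M$. If $M'\ge M/2$ and $n_0$ is large enough, then $|\mathcal B|\ge\beta N/4$ with probability at least $0.99$.

Let $\mathcal G_0$ be generated by $\theta$, $y$, $\mathcal B$, the algorithm's coins, and the labels outside $\mathcal B$. Given $\mathcal G_0$, the algorithm is deterministic. The labels in $\mathcal B$ are independent and uniform on $\{\text{quiet classes}\}\times\{\pm1\}$.

**Step 2: Most blind signs stay hidden.** Apply Lemma G.1 conditionally on $\mathcal G_0$, assigning a dummy class to the zero points. It provides a transcript and a set $Z\subseteq\mathcal B$ with

$$\mathbb E\big[|\mathcal B\setminus Z|\,\mathbf 1\{M'\ge M/2\}\big]\le16\kappa N.$$

For small enough $\kappa$, the event that $M'\ge M/2$ and $|\mathcal B\setminus Z|>\beta N/16$ has probability at most $0.01$.

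Let $N_c$ count the free points of class $c$. Call the class *crowded* if $N_c>Cm$, where $C=3200/\beta$. For each free point, $\mathbb EN_{c_i}\le1+m\le2m$. Hence crowded classes contain at most $2N/C$ free points in expectation. With probability at least $0.99$, they contain at most $\beta N/16$.

Let $U$ consist of the points of $Z$ in uncrowded classes. Combining the four estimates, and increasing $n_0$ if necessary,

$$|U|\ge\beta N/8\ge10^4\quad\text{with probability at least }0.96.\tag{11}$$

Let $\mathcal G$ be generated by $\mathcal G_0$, the transcript, all classes, and all signs outside $U$. Both $U$ and the algorithm's output are $\mathcal G$-measurable. Given $\mathcal G$, the signs $(s_i)_{i\in U}$ are independent and uniform. Also, $y_i\ge1$ for $i\in U$.

**Step 3: The effect of one sign.** Put $\Sigma=\Psi^\top\Psi$ and $w^\star=(I+\Sigma)^{-1}\Psi^\top y$, so that $Hy=\Psi w^\star$. The matrix $\Sigma$ does not depend on the signs. Up to symmetry, its nonzero entries are

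$$\Sigma_{cc}=(2+N_c/m)/q,\qquad\Sigma_{c,g(c)}=1/q,\qquad\Sigma_{gg}=1.$$

With $r^c=(I+\Sigma)^{-1}e_c$, we can therefore write

$$w^\star=w_0+\sum_{i\in U}s_i\,ty_i\,r^{c_i},\tag{12}$$

where $w_0$ and all $r^c$ are $\mathcal G$-measurable.

Set $\gamma_c=1+\Sigma_{cc}$. For an uncrowded class, $\gamma_c\le\Gamma\triangleq C+3$. Fix such a class and let $g=g(c)$. The equations defining $r^c$ include

$$\gamma_{c'}r^c_{c'}+r^c_g/q=\mathbf 1\{c'=c\}\quad(c'\in g),\qquad2r^c_g+\frac1q\sum_{c'\in g}r^c_{c'}=0.$$

Eliminating the class coordinates gives

$$\Big(2-q^{-2}\sum_{c'\in g}\gamma_{c'}^{-1}\Big)r_g^c=-\frac1{q\gamma_c}.$$

The factor in parentheses lies in $[1,2]$. Consequently,

$$r_g^c\le-\frac1{2q\Gamma},\qquad r^c_c=\frac{1-r_g^c/q}{\gamma_c}\ge\frac1\Gamma.\tag{13}$$

**Step 4: Proof of (a).** Multiply (12) by $\Psi$. Looking only at the plain anchors of class $c_i$, the vector multiplying $s_i$ has norm at least

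$$t\cdot\sqrt m\,t\,r^{c_i}_{c_i}\ge\frac{t}{\Gamma\sqrt q}.$$

On the event (11), Lemma G.2 gives, with conditional probability at least $0.9$,

$$\|z-Hy\|^2\ge10^{-12}\frac{|U|t^2}{\Gamma^2q}\ge\frac{10^{-12}\beta}{8\Gamma^2}\cdot\frac Dq.$$

**Step 5: Proof of (b).** Let $w=\Psi^\top\alpha$ and $\Delta=w-w^\star$. Let $\Pi$ be the projection onto the group coordinates. The anchors alone contribute

$$\|K\alpha-Hy\|^2=\|\Psi\Delta\|^2\ge\frac1q\sum_c\big(\Delta_c^2+(\Delta_c+\Delta_{g(c)})^2\big)\ge\frac12\|\Pi\Delta\|^2.$$

Only group anchors have nonzero group coordinates, so $\Pi w$ is $\mathcal G$-measurable. By (12) and (13), the vector multiplying $s_i$ in $\Pi w^\star$ has norm at least $t/(2q\Gamma)$. On the event (11), Lemma G.2 gives, with conditional probability at least $0.9$,

$$\|K\alpha-Hy\|^2\ge\frac{10^{-12}\beta}{64\Gamma^2}\cdot\frac D{q^2}.$$

Since $0.96\cdot0.9>1/2$, both claims hold for a small enough absolute constant $\kappa$. ∎

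## F Proof of Theorem 5.1

Take $\varepsilon_0=\kappa/50$. Put $q_{\max}=\lfloor n/(3D)\rfloor$, so that $Dq_{\max}\ge n/6$. Recall that $NM\ge nDq/6$ and $D\ge d/8$.

### F.1 The risk guarantees

Use the distribution of Section 5.1, and write $z=K\alpha$ in the case of (G1). Given the labels, $y$ and the coins, the signal $f$ is Gaussian with mean $Hy$ and covariance $H$. Hence the conditional mean of $\|z-f\|^2$ is

$$\|z-Hy\|^2+\operatorname{tr}H.$$

Averaging $R^\star$ over the prior gives $\operatorname{tr}\big((I-H)^2K+H^2\big)=\operatorname{tr}H$.

Given the labels, the event $\mathcal E$ is independent of $(f,\xi)$. Averaging the guarantee over the prior and the labels therefore yields

$$\mathbb E\big[\mathbf 1_{\mathcal E}\|z-Hy\|^2\big]\le\varepsilon\,\mathbb E\operatorname{tr}H\le4\varepsilon D.$$

By Markov's inequality,

$$\Pr\big(\|z-Hy\|^2>40\varepsilon D\big)\le\tfrac14+\tfrac1{10}<\tfrac12.\tag{14}$$

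Choose

$$q=\min\Big\{q_{\max},\Big\lfloor\sqrt{\tfrac{\kappa}{50\varepsilon}}\Big\rfloor\Big\}\ \text{ for (G1)},\qquad q=\min\Big\{q_{\max},\Big\lfloor\tfrac{\kappa}{50\varepsilon}\Big\rfloor\Big\}\ \text{ for (G2)}.$$

If the algorithm read at most $\kappa NM$ entries in expectation, Lemma 5.1 would give squared error at least $50\varepsilon D$ with probability at least $1/2$. This contradicts (14). The algorithm thus reads $\Omega(nDq)$ entries, which proves both bounds.

### F.2 The objective guarantee: dependence on accuracy

On the same distribution, $y$ has covariance $K+I$ given the labels, so $\mathbb EF^\star=n$. By (2), Markov's inequality and (G3),

$$\Pr\big(\|K\alpha-Hy\|^2>10\varepsilon n\big)\le\tfrac14+\tfrac1{10}.$$

If $\kappa D\ge20\varepsilon n$, take $q=\min\{q_{\max},\lfloor\sqrt{\kappa D/(20\varepsilon n)}\rfloor\}$. Lemma 5.1(b) then forces

$$\Omega(nDq)=\Omega\big(\min\{n^2,\sqrt{nd^3/\varepsilon}\}\big)$$

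queries. Otherwise, $\sqrt{nd^3/\varepsilon}=O(nd)$. In both cases it remains to prove an $\Omega(nd)$ bound.

### F.3 The objective guarantee: the $nd$ term

For this subsection, set $M=\lfloor d/4\rfloor$, $N=n-2M\ge n/2$ and $\Lambda=100d$. Each label $(c,s)\in[M]\times\{\pm1\}$ has its own basis vector $e_{c,s}$, and a point with that label has feature $\sqrt\Lambda\,e_{c,s}$. There is one anchor for each label, and there are $N$ free points with independent uniform labels. All responses equal $1$.

Let $K$ be the Gram matrix. For a free point $i$, obtain $K^{(i)}$ by replacing its feature with $\sqrt\Lambda\,e_0$, where $e_0$ is a new orthogonal direction.

All these matrices have rank at most $2M+1\le d$. The weight vector with all coordinates $\Lambda^{-1/2}$ fits the responses exactly, so $F^\star\le d/\Lambda=1/100$. A successful output therefore has every fitted value within distance less than $1/4$ of $1$.

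Suppose the algorithm reads at most $NM/64$ entries in expectation. Run it on $K$ and apply Lemma G.1, conditionally on its coins, with $\mathcal B$ the set of free points. In expectation, at most $N/8$ free points lie outside $Z$.

Let $\mathcal A$ be the event that $\Lambda|\alpha_i|\ge1/2$ for some $i\in Z$. On $\mathcal A$, take the smallest such $i$. Given the coins, the transcript, the classes and the other signs, $s_i$ is uniform. Flipping it changes the fitted value at the anchor $(c_i,+1)$ by at least $1/2$. The algorithm thus fails with conditional probability at least $1/2$, and (G3) implies $\Pr(\mathcal A)\le1/2$.

Now choose a free point $i$ uniformly and independently. With probability at least $1-\frac12-\frac18=\frac38$, we have both $i\in Z$ and $\Lambda|\alpha_i|<1/2$. On this event, every off-diagonal entry read that involves $i$ is zero. The algorithm therefore behaves identically on $K^{(i)}$.

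There its fitted value at $i$ is $\Lambda\alpha_i<1/2$, so it fails. Since $3/8>1/4$, this contradicts (G3). Hence $\Omega(NM)=\Omega(nd)$ entries are necessary. ∎

## G Supporting Lemmas

**Lemma G.1.** *Suppose each point $i$ has a label $(c_i,s_i)$. On a set $\mathcal B$, the labels are independent and uniform on $\mathcal C\times\{\pm1\}$, where $|\mathcal C|=M'$. All other labels and the diagonal of $K$ are fixed. Suppose each $K_{ij}$ is a fixed function of the labels of $i$ and $j$, and vanishes whenever $c_i\ne c_j$ and one of the two points lies in $\mathcal B$.*

*For any deterministic algorithm reading $T$ entries in expectation, there is a transcript that determines both its run and a set $Z\subseteq\mathcal B$, such that:*

*(i) $\mathbb E|\mathcal B\setminus Z|\le8T/M'$;*

*(ii) every off-diagonal entry read that involves a point of $Z$ is zero;*

*(iii) given the transcript and all classes, the signs in $Z$ are independent and uniform.*

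*Proof.* Initially, the points of $\mathcal B$ are *closed* and all others are *open*. Opening a point writes its label in the transcript. On each off-diagonal query $(i,j)$, record whether $c_i=c_j$, and open both points if so. Also open any point that has now taken part in $\lceil M'/2\rceil$ such queries.

This information determines every answer. Let $Z$ be the set of points still closed at the end. Property (ii) is immediate.

At any time, the labels in $\mathcal B$ are conditionally uniform over all assignments consistent with the transcript. The transcript places no constraint on the sign of a closed point, which proves (iii).

The class of a closed point $i$ is constrained only by fewer than $M'/2$ inequalities $c_i\ne c_j$. Even given all other labels, it is uniform on at least $M'/2$ values. Thus a query involving a closed point finds equal classes with probability at most $2/M'$.

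Each equality opens at most two points, so equalities open at most $4T/M'$ points in expectation. Each query involves two points, so the counting rule opens at most $2T/(M'/2)$ points in expectation. Adding the two bounds proves (i). ∎

**Lemma G.2.** *Let $v_1,\dots,v_k$ be vectors of norm at least $r>0$, where $k\ge10^4$, and let $s_i$ be independent uniform signs. For every fixed vector $x$,*

$$\Pr\Big(\Big\|\sum_is_iv_i-x\Big\|\le10^{-6}r\sqrt k\Big)\le0.1.$$

*Proof.* We use the following theorem of Erdős (1945). If $\ell$ real numbers have absolute value at least $a>0$, their randomly signed sum lies in any given open interval of length $2a$ with probability at most $2^{-\ell}\binom{\ell}{\lfloor\ell/2\rfloor}\le\ell^{-1/2}$.

Put $X=\sum_is_iv_i-x$ and $\eta=1/50$. Let $\omega$ be an independent standard Gaussian vector. Each event $|\langle\omega,v_i\rangle|<\eta r$ has probability at most $\eta$. By Markov's inequality, except with probability $2\eta$, at least $k/2$ of these inner products have magnitude at least $\eta r$. By Chebyshev's inequality, except with probability $\eta^2$, we have $|\langle\omega,X\rangle|\le\|X\|/\eta$.

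Fix an $\omega$ with at least $k/2$ large inner products, and condition on the signs of the remaining terms. The interval of radius $10^{-6}r\sqrt k/\eta$ around zero is covered by at most $2\cdot10^{-6}\sqrt k/\eta^2+1$ closed intervals of length $\eta r$. By Erdős's theorem, each contains $\langle\omega,X\rangle$ with probability at most $\sqrt{2/k}$.

The probability in the statement is therefore at most

$$2\eta+\eta^2+\frac{2\sqrt2\cdot10^{-6}}{\eta^2}+\sqrt{2/k}<0.1.\qquad∎$$
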